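\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\QTT}{\mathrm{QTT}}
\newcommand{\diam}{\operatorname{diam}}

\title{\textbf{Inference on the Quantile Aggregation Gap:}\\
How Short Can a Distribution-Free Interval Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under staggered adoption, the average of cohort quantile treatment effects generally differs from the quantile effect in the pooled population. We determine how short a confidence interval for this gap can be if it must cover for all outcome distributions. The setting has a fixed number of cohorts, known weights, and independent samples of size proportional to $n$ from each cohort--state distribution. An empirical likelihood interval has finite-sample coverage. A lower bound shows that it is optimal at each individual configuration, mass points included, up to a factor of three in length and a constant factor in $n$. The bound requires an overlap condition that is automatic at all but finitely many quantile levels. With smooth positive densities and a fixed confidence level, the optimal length has order $(V+\sqrt H)n^{-1/2}+n^{-3/4}$, where $H$ is cohort-quantile dispersion and $V$ is density tilt. Projection of CDF bands cannot beat $n^{-1/2}$ there. When $H=V=0$ and the error level tends to zero subexponentially, we obtain the exact optimal constant, which contains Kiefer's constant for the Bahadur remainder.
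\end{abstract}

\section{Introduction}

A distributional difference-in-differences study with several adoption cohorts has two ways to report one quantile treatment effect on the treated (QTT). It can average the cohort QTTs, or it can pool the cohorts and then take quantiles. Hounyo (2026) studies the difference
\[
\Delta=\QTT_{\mathrm{avg}}(\tau)-\QTT_{\mathrm{mix}}(\tau)
\]
and recommends reporting it. He bounds its leading term using two quantities: the dispersion $H$ of the cohort quantiles, and the tilt $V$ that unequal cohort densities induce in the weights. For inference he offers an influence-function route for smooth outcomes, a projection of CDF confidence bands that tolerates mass points, and a screening rule for choosing between them.

This leaves open how much precision must be given up for validity without smoothness. The question has practical weight. In his minimum-wage illustration under CDF parallel trends, the median gap is $-0.085$ and its projection band is $[-2.300,\,2.371]$. Moreover, the influence function of the gap vanishes when cohorts are alike, so first-order theory does not even give the right scale in that benchmark case.

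A two-cohort example indicates the answer. Let the untreated laws be $N(0,1)$ and $N(\mu,1)$ with $0\le\mu\le1$, let treatment add a constant, and sample each of the four laws independently. Band projection gives length at least of order $n^{-1/2}$ for every $\mu$. The shortest distribution-free interval has length of order $(\mu/n)^{1/2}+n^{-3/4}$. For similar cohorts the gap can thus be bracketed far more tightly than either QTT.

The main result, Proposition~\ref{prop:main}, covers arbitrary outcome distributions under independent cohort--state sampling with fixed, known weights. It identifies an explicit functional of the population quantile functions that bounds the length of one empirical likelihood interval from above. Under an overlap condition, the same functional bounds the length of every distribution-free interval from below, including an interval designed with the true distributions in hand. With smooth positive densities and a fixed confidence level, the two bounds give
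\begin{equation}
\boxed{\ \text{optimal length}\ \asymp\ \frac{V+\sqrt H}{\sqrt n}+\frac1{n^{3/4}}\ }
\label{eq:headline}
\end{equation}
(Corollary~\ref{cor:rate}). The two quantities that control the size of the gap therefore also determine how well it can be learned.

Proposition~\ref{prop:bands} shows that no choice of CDF bands lets projection improve on $n^{-1/2}$ at these configurations. Proposition~\ref{prop:constant} gives the exact optimal constant when $H=V=0$ and the error level shrinks subexponentially. Proposition~\ref{prop:uniform} shows that, for identical smooth cohorts, simultaneous coverage over quantiles costs a factor $\sqrt{\log n}$. Proposition~\ref{prop:pt} extends \eqref{eq:headline} to counterfactuals identified by CDF parallel trends, under density bounds on the observed laws.

Several ingredients come from earlier work. Empirical likelihood is due to Owen (1988), and we calibrate it with an inequality of Agrawal (2020). The scale $n^{-3/4}$ is that of the Bahadur (1966) remainder, whose exact size was found by Kiefer (1967). Knight and Bassett (working paper) compare averages of subsample quantiles with the full-sample quantile at this scale. Those results describe particular estimators and do not give distribution-free intervals or bounds over all procedures. Judging a procedure by a modulus of continuity, and doing so at each parameter value, follows Donoho and Liu (1991) and Cai, Low, and Xia (2013). Distribution-specific width bounds for means appear in Shekhar and Ramdas (2023) and Deep, Bassamboo, and Juneja (2025), and Ganguly and Sutter (2023) study optimal intervals at vanishing error levels. What is new here is the optimal length for the aggregation gap, a functional that may be discontinuous or have zero derivative, and its attainment by a single interval.

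\section{Setup and Sampling Scope}

Fix an event time, a level $\tau\in(0,1)$, and $K\ge2$ cohorts with known positive weights $\omega_g$ summing to one. A \emph{configuration} $P=(F_{g,d})$ lists the outcome CDFs of cohort $g$ in the untreated and treated states $d=0,1$. We use the same symbol for a CDF and its law. Put $F_d=\sum_g\omega_gF_{g,d}$, and let $Q_{g,d}$ and $Q_d$ be the left-continuous inverses of $F_{g,d}$ and $F_d$. The gap is
\[
\Delta(P)=k_1-k_0,\qquad k_d=\sum_g\omega_gQ_{g,d}(\tau)-Q_d(\tau).
\]

\paragraph{Sampling.}
Except in Proposition~\ref{prop:pt}, we observe $n_g=\lceil n\omega_g\rceil$ draws from each $F_{g,d}$, all independent. This is the design behind the efficiency comparisons in Hounyo's Proposition~3. An interval $I$ is \emph{honest} if $\Pr_P\{\Delta(P)\in I\}\ge1-\alpha$ for every configuration $P$. Throughout,
\[
0<\alpha\le1/8,\qquad L=\log(1/\alpha),\qquad r=\sqrt{L/n}.
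\]

\paragraph{Pooled ranks.}
For $Y\sim F_{g,d}$ and an independent uniform $U$, define the pooled rank
\[
X=F_d(Y-)+U\{F_d(Y)-F_d(Y-)\},
\]
and let $G_{g,d}$ be its CDF. When $Y$ is drawn from the pooled law $F_d$, this transform is uniform and $Y=Q_d(X)$ almost surely (R\"uschendorf, 2009). Hence
\begin{equation}
\sum_g\omega_gG_{g,d}(v)=v,\qquad F_{g,d}=G_{g,d}\circ F_d,
\label{eq:rank}
\end{equation}
and $G_{g,d}$ is Lipschitz with constant $1/\omega_g$. Set
\[
z_{g,d}=G_{g,d}(\tau),\qquad h_d=\sum_g\omega_g|z_{g,d}-\tau|.
\]
For continuous outcomes, $z_{g,d}$ is the share of cohort $g$ below the pooled quantile.

\paragraph{Overlap.}
Let $\gamma(z)=\min\{z,|z-\tau|,1-z\}$. The general lower bound assumes that, for some $\eta>0$,
\begin{equation}
\sum_g\omega_g\gamma(z_{g,d})\ge\eta h_d,\qquad d=0,1.
\tag{O}\label{eq:O}
\end{equation}
This holds if every $z_{g,d}$ lies in $[\eta,1-\eta]$. It also holds at \emph{every} configuration, with $\eta$ depending only on $(\tau,\omega)$, unless $\tau=\omega(S)/\omega(S\cup S')$ for disjoint nonempty sets of cohorts $S,S'$. Here $\omega(S)=\sum_{g\in S}\omega_g$. To see this, note that the left side of \eqref{eq:O} equals $h_d$ when all $z_{g,d}$ are near $\tau$. Elsewhere on the compact set $\{z\in[0,1]^K:\sum_g\omega_gz_g=\tau\}$ it vanishes only if every $z_g\in\{0,\tau,1\}$, which forces one of the exceptional values of $\tau$.

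\paragraph{Regular configurations.}
Write $q_{g,d}=Q_{g,d}(\tau)$. Call $P$ \emph{$\delta_0$-regular} if, on $[\min_gq_{g,d}-\delta_0,\ \max_gq_{g,d}+\delta_0]$, each $F_{g,d}$ has a density with $\delta_0\le f_{g,d}\le1/\delta_0$ and $|f'_{g,d}|\le1/\delta_0$. Hounyo's dispersion and tilt are
\[
H_d=\max_gq_{g,d}-\min_gq_{g,d},\qquad
V_d=\frac12\sum_g\omega_g\left|\frac{f_{g,d}(q_{g,d})}{\bar f_d}-1\right|,
\]
where $\bar f_d=\sum_g\omega_gf_{g,d}(q_{g,d})$. Put $H=H_0+H_1$ and $V=V_0+V_1$. Regularity is used only to evaluate length, never for coverage.

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $(\tau,\omega)$, and on $\eta$ or $\delta_0$ when those conditions are assumed.

\section{Optimal Intervals for the Aggregation Gap}

\subsection{Matching bounds at each configuration}

Let $\widehat F_{g,d}$ be the empirical laws, and let $\lambda_\alpha>4K$ solve $e^{-\lambda}\{e\lambda/(4K)\}^{4K}=\alpha$. Define $\widehat I$ as the smallest closed interval containing
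\begin{equation}
\Big\{\Delta(\widetilde P):\ \sum_{g,d}n_g\KL(\widehat F_{g,d}\,\|\,\widetilde F_{g,d})\le\lambda_\alpha\Big\},
\label{eq:EL}
\end{equation}
where $\KL$ is Kullback--Leibler divergence and $\widetilde P$ ranges over all configurations. The interval uses no bandwidth, density estimate, or randomization.

For $a\in\mathbb R^K$ write $\bar a=\sum_g\omega_ga_g$. For small $\rho>0$ define
\begin{align*}
k_d(a,b)&=\sum_g\omega_gQ_{g,d}(\tau+a_g)-Q_d(\tau+\bar a+b),\\
\Lambda(P,\rho)&=\sum_{d=0}^1\diam\Big\{k_d(a,b):\ \max_g|a_g|\le\rho,\ \ |b|\le\rho\sqrt{h_d+\rho}\Big\}.
\end{align*}

\paragraph{Reading the benchmark.}
Each cohort quantile is uncertain by an amount $a_g$ of order $r$ on the probability scale. When cohorts are similar, the pooled quantile inherits the average error $\bar a$, and only a smaller residual $b$ is free. The term $\rho$ under the square root is present because even identical cohorts cannot be distinguished from cohorts whose ranks differ by order $r$.

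\begin{proposition}[Optimal length at each configuration]\label{prop:main}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The interval $\widehat I$ is honest for every $n$.
\item If $r\le c$, then at every configuration $P$,
\[
\Pr\nolimits_P\{|\widehat I|\le\Lambda(P,Cr)\}\ge1-\alpha.
\]
\item If $r\le c$ and $P$ satisfies \eqref{eq:O}, then every honest interval $I$ satisfies
\[
\Pr\nolimits_P\{|I|\ge\tfrac13\Lambda(P,cr)\}\ge1-2\alpha^{2/3}\ge\tfrac12.
\]
\end{enumerate}
\end{proposition}

All proofs are in the Appendix. Because $r$ is proportional to $n^{-1/2}$, a constant-factor increase in sample size brings $\widehat I$ within a factor three of any honest competitor. The constants depend on $P$ only through $\eta$, so the result covers the vanishing atoms and vanishing densities for which Hounyo's smooth theory makes no uniform claim.

Three examples with identical cohorts, for which \eqref{eq:O} is trivial, show the range of the formula. If $\tau$ lies strictly inside a jump of each $F_d$, then $\Lambda=0$ for small $\rho$. If $Q_d(\tau+x)-Q_d(\tau)=\operatorname{sign}(x)|x|^p$ near zero with $0<p\ne1$, then $\Lambda\asymp\rho^p$. If a regular outcome is rounded down to a grid of mesh $\ell$, then $\Lambda\le C(\rho^{3/2}+\ell)$.

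\subsection{Tilt, dispersion, and band projection}

\begin{corollary}[The tilt--dispersion rate]\label{cor:rate}
Let $P$ be $\delta_0$-regular and $r\le c$, and put
\[
\ell_n=r(V+\sqrt H)+r^{3/2}.
\]
Then $|\widehat I|\le C\ell_n$ with probability at least $1-\alpha$, and every honest interval has length at least $c\ell_n$ with probability at least $1/2$.
\end{corollary}

Suppose, for instance, that cohorts differ only in location within each state. Then $V=0$, and Hounyo's Proposition~1(iii) gives $|\Delta|\le CH^2$. At a fixed confidence level the optimal length can fall below $|\Delta|$ only if $H\gtrsim n^{-1/3}$, although cohort differences are already detectable when $H\gg n^{-1/2}$.

Hounyo's gap band subtracts a band for the mixture QTT from a band for the average QTT, and he notes that this can be conservative. The loss persists even if the CDF bands are projected directly onto $\Delta$.

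\begin{proposition}[A lower bound for every band projection]\label{prop:bands}
Take any bands that contain all $2K$ CDFs with probability at least $1-\alpha$ under every configuration. If $P$ is $\delta_0$-regular and $r\le c$, then with probability at least $1/2$ the values of $\Delta$ over configurations inside the bands have diameter at least $cr$.
\end{proposition}

At $H=V=0$ and a fixed confidence level, band projection is therefore too long by a factor of order at least $n^{1/4}$.

\subsection{The exact constant}

\begin{proposition}[Exact optimal length at zero tilt and dispersion]\label{prop:constant}
Fix a regular $P$ with $H=V=0$, and let $f_d$ be the common density at the common quantile in state $d$. Let $\alpha\to0$ and $L/n\to0$. Define
\[
\beta=2\max_{S\subset\{1,\dots,K\}}\sqrt{\omega(S)\{1-\omega(S)\}},\qquad
c_*=\frac{2^{5/4}}{3^{3/4}}\{\tau(1-\tau)\}^{1/4}\beta^{1/2}\big(f_0^{-4}+f_1^{-4}\big)^{1/4}.
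\]
Then $|\widehat I|/r^{3/2}\to2c_*$ in probability. For every sequence of honest intervals and every $\varepsilon>0$,
\[
\Pr\nolimits_P\{|I|\ge(2c_*-\varepsilon)r^{3/2}\}\to1.
\]
\end{proposition}

The factor $2^{5/4}3^{-3/4}\{\tau(1-\tau)\}^{1/4}$ is the constant in Kiefer's (1967) law of the iterated logarithm for the Bahadur remainder. Here it limits all honest procedures. The least favorable alternative spends one third of its divergence on separating the cohort quantiles and two thirds on changing the densities between them. The weights enter only through the most balanced split of the cohorts into two groups.

\subsection{Simultaneous bands and an estimated first stage}

\begin{proposition}[The price of simultaneous coverage]\label{prop:uniform}
Fix $\alpha$ and a nondegenerate compact interval $\mathcal T\subset(0,1)$, and put $w_n=n^{-3/4}\sqrt{\log n}$. Call a band honest if it covers the gap simultaneously on $\mathcal T$ with probability at least $1-\alpha$ under every configuration. There is an honest band with the following property. Whenever $F_{g,d}=F_d$ for all $g$, and each $F_d$ has a positive, continuously differentiable density on an open interval containing $Q_d(\mathcal T)$, its maximal width is at most $Cw_n$ with probability at least $1-\alpha$ for large $n$. At any such $P$, every honest band has maximal width at least $cw_n$ with probability at least $1/2$ for large $n$. Here $c,C$ may depend on $P$, $\mathcal T$, and $\alpha$.
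\end{proposition}

Untreated outcomes of treated cohorts are not observed in a difference-in-differences design. Under CDF parallel trends with a never-treated comparison group, their law is
\begin{equation}
F_{g,0}=F_g^{\mathrm{pre}}+F_{\infty}^{\mathrm{post}(g)}-F_{\infty}^{\mathrm{pre}(g)},
\label{eq:pt}
\end{equation}
where the last two terms are the comparison laws at cohort $g$'s evaluation and baseline dates. Honesty now refers to all observed laws for which each right side is a CDF.

\begin{proposition}[CDF parallel trends]\label{prop:pt}
Suppose each observed law in \eqref{eq:pt}, and each $F_{g,1}$, supplies an i.i.d.\ sample of size between $\delta_0n$ and $n/\delta_0$. There is an interval that is honest under arbitrary dependence between these samples, as in a panel, and has the following property. Suppose that $r\le c$, that the implied configuration is $\delta_0$-regular, and that the observed laws in \eqref{eq:pt} have densities in $[\delta_0,1/\delta_0]$ on the state-$0$ regularity interval. Then its length is at most $C\ell_n$ with probability at least $1-\alpha$. If the samples are also independent, every honest interval has length at least $c\ell_n$ with probability at least $1/2$.
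\end{proposition}

Table~\ref{tab:lit} relates these results to the nearest work on quantile inference without smoothness.

\begin{table}[ht]
\centering\small
\caption{Nearest results on quantile inference without smoothness}\label{tab:lit}
\begin{tabular}{p{3.2cm}p{5cm}p{5.4cm}}
\toprule
Work & Result & What is added here\\
\midrule
Hounyo (2026) & Valid projection bands for the gap, allowing estimated weights & Lower bounds, and an interval attaining them, for known weights\\
Chernozhukov et al.\ (2020) & Quantile-effect bands obtained by inverting CDF bands & Such bands lose a factor $n^{1/4}$ for the gap at regular $H=V=0$\\
Paul and Kuchibhotla (2024) & Width of the order-statistic interval for one median at nonregular laws & Optimality for a contrast of dependent quantiles whose leading errors can cancel\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

In the sampling designs studied here, mass-point-safe inference on the aggregation gap can be made polynomially more precise than band projection when cohorts are similar and smooth. Under direct sampling and overlap, one interval attains the best possible precision up to constants at smooth and nonsmooth configurations alike, with no preliminary screen.

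The results have limits. The number of cohorts and the weights are fixed, and observations are independent within each sample, so the state-clustered minimum-wage application is not covered. The threshold $\lambda_\alpha$ is conservative at conventional levels, and the exact constant is proved only as $\alpha\to0$. The lower bounds for intervals use alternatives whose likelihood ratios are $1+O(\sqrt r)$ but whose densities are not uniformly Lipschitz. They do not apply to procedures whose validity rests on a known bound for density derivatives.

\appendix
\section{Proofs of the Formal Results}

We drop the state index when working within one state.

\subsection{Auxiliary inequalities}

For $m$ independent draws from a law $p$ on $k$ points, Agrawal (2020, Theorem~I.3) proves
\begin{equation}
\E\exp\{\theta m\KL(\widehat p\,\|\,p)\}\le(1-\theta)^{-(k-1)},\qquad 0\le\theta<1.
\label{eq:agrawal}
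\end{equation}
We also use that $\KL$ cannot increase under a Markov kernel and that it dominates squared Hellinger distance. In particular,
\[
\big\{\sqrt{\mu(B)}-\sqrt{\mu'(B)}\big\}^2\le\KL(\mu\,\|\,\mu')\quad\text{for every Borel set }B.
\]

\begin{lemma}\label{lem:local}
Let $\widehat\mu$ be the empirical law of $m$ independent draws from a law $\mu$ on $\mathbb R$, and let $W$ be a fixed interval. With probability at least $1-4e^{-t}$, all intervals $B\subset W$ satisfy
$|\widehat\mu(B)-\mu(B)|\le C\{\sqrt{\mu(W)t/m}+t/m\}$.
\end{lemma}

\begin{proof}
Let $N$ count the draws in $W$. Bernstein's inequality gives the stated bound for $|N/m-\mu(W)|$, except with probability $2e^{-t}$. Conditional on $N$, the Dvoretzky--Kiefer--Wolfowitz inequality (Massart, 1990) gives $|\widehat\mu(B)-(N/m)\mu(B\mid W)|\le\sqrt{2tN}/m$ for all $B$, except with probability $2e^{-t}$. Add the two bounds.
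\end{proof}

\begin{lemma}\label{lem:change}
Suppose the observations are independent under $P$ and $P'$, and under $P'$ observation $i$ has density $1+e_i$ relative to its law under $P$. Let $|e_i|\le\delta<1$ and $\Sigma=\sum_i\E_Pe_i^2$. For every event $A$ and every $p>1$,
\[
\Pr\nolimits_P(A)\le\Pr\nolimits_{P'}(A)^{1-1/p}\exp\left\{\frac{(p-1)\Sigma}{2(1-\delta)^{p+1}}\right\}.
\]
\end{lemma}

\begin{proof}
H\"older's inequality bounds $\Pr_P(A)$ by $\Pr_{P'}(A)^{1-1/p}\{\prod_i\E_P(1+e_i)^{1-p}\}^{1/p}$. Since $\E_Pe_i=0$, Taylor's theorem bounds factor $i$ of the product by $1+p(p-1)\E_Pe_i^2/\{2(1-\delta)^{p+1}\}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

Attach a pooled rank to each observation, and let $\widehat G_g$ be the empirical law of the ranks in cohort $g$. The ranks are almost surely distinct. The endpoints of $\widehat I$ are measurable: by invariance of $\KL$ under increasing bijections, given the ordering and ties of the sample, each endpoint is infinite or an extremum of finitely many linear functions of the order statistics.

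\paragraph{Part (i): coverage.}
Let $u_g^\circ$ be the $\tau$-quantile of $G_g$, so that $Q_g(\tau)=Q(u_g^\circ)$. Cut $(0,1)$ at $u_g^\circ$ and $\tau$ into at most three cells. Let $D_g$ be the divergence between the cell probabilities of $\widehat G_g$ and $G_g$. By \eqref{eq:agrawal} and independence, $T=\sum_{g,d}n_gD_{g,d}$ satisfies $\E e^{\theta T}\le(1-\theta)^{-4K}$. Chernoff's bound gives $\Pr(T\ge\lambda_\alpha)\le\alpha$.

Suppose $T<\lambda_\alpha$. Let $R_g$ give each cell its $G_g$-probability, spread equally over the observed ranks in that cell, or according to $G_g$ if there are none. Then $\KL(\widehat G_g\|R_g)=D_g$. The law $R_g^\varepsilon=(1-\varepsilon)R_g+\varepsilon G_g$ therefore satisfies $\KL(\widehat G_g\|R_g^\varepsilon)\le D_g-\log(1-\varepsilon)$.

The CDF $R_g^\varepsilon$ equals $\tau$ at $u_g^\circ$ and is strictly smaller to the left. Likewise, $\sum_g\omega_gR_g^\varepsilon$ equals $\tau$ at $\tau$ and is strictly smaller to the left. The images of these laws under $Q$ have CDFs $R_g^\varepsilon\circ F$, so they have the true cohort and pooled quantiles. Since $Q$ maps $\widehat G_g$ to $\widehat F_g$, the images satisfy the constraint in \eqref{eq:EL} for small $\varepsilon$. Hence $\Delta(P)\in\widehat I$.

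\paragraph{Part (ii): length.}
Let $W_g=\{v:|G_g(v)-\tau|\le C_1(h+r)\}$, with $C_1$ chosen below. For $1\le t\le CL$, Lemma~\ref{lem:local} shows that, with probability at least $1-16Ke^{-t}$, all cohorts in both states satisfy
\begin{equation}
\|\widehat G_g-G_g\|_\infty\le C\sqrt{t/n},\qquad
\sup_{\text{intervals }B\subset W_g}|\widehat G_g(B)-G_g(B)|\le C\sqrt{(h+r)t/n}.
\label{eq:good}
\end{equation}
Take $t=\log(16K/\alpha)$ and work on this event. Fix $\widetilde P$ satisfying the constraint in \eqref{eq:EL}, with cohort quantiles $\widetilde q_g$ and pooled quantile $\widetilde q$.

We first move $\widetilde P$ to the rank scale. For cohort $g$, consider the kernel that sends an observed value $y$ to a uniformly chosen rank among that cohort's observations equal to $y$, and sends any other $y$ to $F(y)$. It maps $\widehat F_g$ to $\widehat G_g$ and maps $\widetilde F_g$ to some law $R_g$. Since $\lambda_\alpha\le CL$,
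\begin{equation}
\Big|\sqrt{R_g(B)}-\sqrt{\widehat G_g(B)}\Big|\le Cr\quad\text{for every Borel set }B.
\label{eq:hell}
\end{equation}
Let $u_g$ and $v$ be the $\tau$-quantiles of $R_g$ and $\sum_g\omega_gR_g$. Put
\[
a_g=G_g(u_g)-\tau,\qquad b=v-\tau-\bar a.
\]

The kernel always sends $y$ into $[F(y-),F(y)]$. Thus $R_g\{F(\widetilde q_g)\}\ge\widetilde F_g(\widetilde q_g)\ge\tau$. If $x<F(\widetilde q_g-)$, some $y<\widetilde q_g$ has $F(y)>x$, and then $R_g(x)\le\widetilde F_g(y)<\tau$. It follows that $F(\widetilde q_g-)\le u_g\le F(\widetilde q_g)$. The same argument gives $F(\widetilde q-)\le v\le F(\widetilde q)$. By \eqref{eq:rank} and continuity of $G_g$,
\begin{equation}
F_g(\widetilde q_g-)\le\tau+a_g\le F_g(\widetilde q_g),\qquad
F(\widetilde q-)\le\tau+\bar a+b\le F(\widetilde q).
\label{eq:bracket}
\end{equation}

Next we bound $a$ and $b$. Applied to singletons, \eqref{eq:hell} shows that the atoms of $R_g$ are $O(r^2)$, because $1/n\le r^2$. Hence
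\begin{equation}
R_g(u_g)=\tau+O(r^2),\qquad \sum_g\omega_gR_g(v)=\tau+O(r^2).
\label{eq:balance}
\end{equation}
Also $\|R_g-G_g\|_\infty\le Cr$, so $|a_g|\le Cr$ and $|v-\tau|\le Cr$. These constants do not involve $C_1$. Since $|G_g(v)-\tau|\le(h+|v-\tau|)/\omega_g$, we can fix $C_1$ so that $u_g,v\in W_g$.

Let $B_g=(\min\{u_g,v\},\max\{u_g,v\}]$, $s_g=\operatorname{sign}(v-u_g)$, and $\delta_g=R_g(B_g)-\widehat G_g(B_g)$. By \eqref{eq:rank} and \eqref{eq:balance},
\[
b=\sum_g\omega_gs_gG_g(B_g),\qquad \sum_g\omega_gs_gR_g(B_g)=O(r^2).
\]
Subtracting and using \eqref{eq:good} gives
\begin{equation}
|b|\le\sum_g\omega_g|\delta_g|+C\sqrt{(h+r)t/n}+Cr^2.
\label{eq:b}
\end{equation}
Since $\widehat G_g(B_g)\le C(h+r)$, \eqref{eq:hell} yields $|\delta_g|\le Cr\sqrt{h+r}$. Thus $|b|\le Cr\sqrt{h+r}$.

Finally, \eqref{eq:bracket} places $\widetilde q_g$ in $[Q_g(\tau+a_g),Q_g(\tau+a_g+\varepsilon)]$ and $\widetilde q$ in $[Q(v),Q(v+\varepsilon)]$ for every small $\varepsilon>0$. Therefore
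\[
k(a,b+\varepsilon)\le\sum_g\omega_g\widetilde q_g-\widetilde q\le k(a+\varepsilon\mathbf 1,b-\varepsilon).
\]
With $\varepsilon=r^2$ and a larger $C$, both outer terms belong to this state's set in the definition of $\Lambda(P,Cr)$. Adding the diameters for the two states proves (ii).

\paragraph{Part (iii): lower bound.}
A \emph{distortion} is a family $\phi=(\phi_g)$ of increasing piecewise linear bijections of $[0,1]$. Its \emph{cost} is $\sum_g\omega_g\int_0^1(\phi_g'-1)^2$. It \emph{realizes} $(a,b)$ if
\[
\phi_g(\tau+a_g)=\tau\ \text{ for all }g,\qquad
\sum_g\omega_g\phi_g\{G_g(\tau+\bar a+b)\}=\tau.
\]
In that case the CDFs $\phi_g\circ F_g$ have quantiles $Q_g(\tau+a_g)$. Their mixture has quantile $Q(\tau+\bar a+b)$, because $\sum_g\omega_g\phi_g\circ G_g$ is continuous and strictly increasing. Their state gap is thus exactly $k(a,b)$.

The density of $\phi_g\circ F_g$ relative to $F_g$ is $\E\{\phi_g'(U)\mid Q_g(U)=y\}$ for uniform $U$. By Jensen's inequality, Lemma~\ref{lem:change} applies with $\delta=\max_{g,d}\|\phi_{g,d}'-1\|_\infty$ and $\Sigma\le\sum_{g,d}n_g\int(\phi_{g,d}'-1)^2$.

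Let $\rho$ be small. Call $(a,b)$ \emph{accessible} if it is realized by a distortion with cost at most $C\rho^2$ and $\max_g\|\phi_g'-1\|_\infty\le C\sqrt\rho$.

\emph{Step 1: a construction.}
Suppose $\max_g|a_g|\le C_2\rho$ and $|b|\le\rho\sqrt{h+\rho}$. Fix a constant $0<\nu\le\min(\tau,1-\tau)/2$. Let $m(u)$ equal one for $|u-\tau|\le\nu$, equal zero for $|u-\tau|\ge2\nu$, and be linear in between. First apply the map
\[
u\mapsto u-a_gm(u).
\]
It sends $\tau+a_g$ to $\tau$ and has slope $1+O(\rho)$. Let $x_g$ be the image of $G_g(\tau+\bar a+b)$. Then $|x_g-z_g|\le C\rho$, and the remaining error in the pooled constraint is
\[
b'=\sum_g\omega_gx_g-\tau=b+\sum_g\omega_ga_g\big[1-m\{G_g(\tau+\bar a+b)\}\big].
\]
A bracket can be nonzero only if $|z_g-\tau|\ge\nu/2$, which forces $h\ge c$. Hence $|b'|\le C\rho\sqrt{h+\rho}$ always, and $b'=b$ when $h=O(\rho)$.

If $b'=0$, the pair is accessible. Otherwise put $\Gamma=\sum_g\omega_g\gamma(x_g)$ and suppose $\Gamma\ge c(h+\rho)$. Follow the first map by
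\[
u\mapsto u-\theta\{\nu\gamma(x_g)-|u-x_g|\}_+,\qquad \theta=\frac{b'}{\nu\Gamma}.
\]
This map fixes $0$, $\tau$, and $1$, and it changes $\sum_g\omega_gx_g$ by exactly $-b'$. Its slope differs from one by at most $|\theta|\le C\sqrt\rho$, and its cost is $2\nu\Gamma\theta^2\le C\rho^2$. The composition realizes $(a,b)$ and obeys the same bounds with larger constants. Thus $(a,b)$ is accessible whenever $b'=0$ or $\Gamma\ge c(h+\rho)$.

\emph{Step 2: accessible values span a third of the benchmark.}
Take $\max_g|a_g|\le\rho$ and $|b|\le\rho\sqrt{h+\rho}$. Condition \eqref{eq:O} gives $\Gamma\ge\eta h-C\rho$. So there is a constant $C_3$ such that $(a,b)$ is accessible if $h\ge C_3\rho$.

Suppose instead that $h<C_3\rho$. Define
\[
\xi_g=\frac{1\{g=1\}-\omega_1}{\omega_1(1-\omega_1)},\qquad
a_g'=G_g(\tau+\bar a+b)-\tau-b-\rho\xi_g.
\]
Here $\sum_g\omega_g\xi_g=0$ and $\sum_g\omega_g|\xi_g|=2$. The vector $a'$ has weighted mean $\bar a$, and $\max_g|a_g'|\le C_2\rho$ for a suitable $C_2$. The pairs $(a,0)$ and $(a',0)$ are accessible because they have $b'=0$. The pair $(a',b)$ has $x_g=\tau+b+\rho\xi_g$, so $\Gamma\ge2\rho-|b|\ge\rho$, and it is accessible too. Since $a$ and $a'$ have the same weighted mean,
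\[
k(a,b)=k(a,0)+k(a',b)-k(a',0).
\]
In either case, this state's diameter in $\Lambda(P,\rho)$ is at most three times the diameter of the values of $k$ at accessible pairs.

\emph{Step 3: change of measure.}
For any $\varepsilon>0$, choosing accessible pairs in both states gives configurations $P^+$ and $P^-$ with
\[
\Delta(P^+)-\Delta(P^-)\ge\Lambda(P,\rho)/3-\varepsilon.
\]
Take $\rho=cr$ with $c$ small. Honesty and Lemma~\ref{lem:change} with $p=4$ give
\[
\Pr\nolimits_P\{\Delta(P^\pm)\notin I\}\le\alpha^{3/4}e^{Cn\rho^2}\le\alpha^{2/3}.
\]
Thus $I$ contains both values with probability at least $1-2\alpha^{2/3}$. Let $\varepsilon\downarrow0$. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

Work within one state, and let $f$ be the pooled density. The pooled quantile $q$ lies between the extreme cohort quantiles. Hence $z_g=F_g(q)\in[\delta_0^2,1-\delta_0^2]$, so \eqref{eq:O} holds. Also $h\asymp\sum_g\omega_g|q-q_g|\asymp H_d$ and $H_d\le1/\delta_0$. Taylor expansion gives, uniformly over the set defining $\Lambda$,
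\begin{equation}
k(a,b)-k(0,0)=\sum_g\omega_ga_g\left\{\frac1{f_g(q_g)}-\frac1{f(q)}\right\}-\frac b{f(q)}+O(\rho^2).
\label{eq:taylor}
\end{equation}
This state's diameter is therefore
\[
2\rho\sum_g\omega_g\left|\frac1{f_g(q_g)}-\frac1{f(q)}\right|+\frac{2\rho\sqrt{h+\rho}}{f(q)}+O(\rho^2).
\]
Replacing $f(q)$ by $\bar f_d$ changes the sum by $O(H_d)$ and makes it comparable to $V_d$. Since $H_d\le C\sqrt{H_d}$, the diameter is comparable to $\rho(V_d+\sqrt{H_d+\rho})$. Apply Proposition~\ref{prop:main}. \qed

\subsection{Proof of Proposition~\ref{prop:bands}}

In state $1$, choose a cohort $g$ with the largest quantile, so that $F_g(q)\le\tau$. Let $P'$ replace $F_g$ by $F_g-\rho m(F_g)$, with $m$ as above and $\rho=cr$. By Lemma~\ref{lem:change}, the bands contain both $P$ and $P'$ with $P$-probability at least $1-\alpha-\alpha^{2/3}>1/2$.

Put $y_\rho=Q_g(\tau+\rho/2)$. For $0<\varepsilon<\rho/2$, let $F_g^\varepsilon$ equal $\min(F_g,\tau-\varepsilon)$ below $y_\rho$ and equal $F_g$ from $y_\rho$ onward. This CDF lies between $F_g-\rho m(F_g)$ and $F_g$, so it lies in the band. Its quantile is $y_\rho\ge q_g+c\rho$.

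For $y\ge q$ we have $F_g^\varepsilon(y)\ge F_g(q)-\varepsilon$, and the other cohorts have densities bounded below. Replacing $F_g$ by $F_g^\varepsilon$ therefore moves the pooled quantile by at most $C\varepsilon$. The gap changes by at least $c\omega_g\rho-C\varepsilon$. Let $\varepsilon\downarrow0$. \qed

\subsection{Proof of Proposition~\ref{prop:constant}}

Put $\sigma^2=\tau(1-\tau)$. Here $h=0$ and $G_g(\tau+x)=\tau+x+O(x^2)$. Equation \eqref{eq:taylor} reduces to $k_d(a,b)=-b/f_d+O(r^2)$. Taking $S=\{g:a_g>\bar a\}$ and applying Cauchy--Schwarz gives
\begin{equation}
\sum_g\omega_g|a_g-\bar a|=2\sum_g\omega_g\{1_S(g)-\omega(S)\}a_g\le\beta\Big(\sum_g\omega_ga_g^2\Big)^{1/2}.
\label{eq:beta}
\end{equation}
Equality holds when $a$ is proportional to $1_S-\omega(S)$ for a set $S$ attaining $\beta$.

\paragraph{Upper bound.}
Repeat the proof of Proposition~\ref{prop:main}(ii) with $t=\sqrt L$. The event \eqref{eq:good} has probability tending to one, and its two bounds are $o(r)$ and $o(r^{3/2})$. All remainders below are uniform in $\widetilde P$.

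Partition the rank scale into $B_g$ and the two intervals on either side. Under both $\widehat G_g$ and $R_g$, the outer cells have probabilities $\tau+O(r)$ and $1-\tau+O(r)$. By \eqref{eq:balance} and $\delta_g=O(r^{3/2})$, the two laws differ on each outer cell by $|a_g|+o(r)$ in absolute value. On the middle cell,
\[
\mu_g:=\max\{\widehat G_g(B_g),R_g(B_g)\}=|a_g-\bar a|+o(r).
\]
Apply $x\log(x/y)-x+y\ge(x-y)^2/\{2\max(x,y)\}$ to the three cells, with $0/0=0$. For $D=\sum_g\omega_g\KL(\widehat F_g\|\widetilde F_g)$ this gives
\[
A_1+A_2\le D+o(r^2),\qquad
A_1=\sum_g\frac{\omega_ga_g^2}{2\sigma^2},\quad A_2=\sum_g\frac{\omega_g\delta_g^2}{2\mu_g}.
\]
By \eqref{eq:b}, Cauchy--Schwarz, and \eqref{eq:beta},
\[
b^2\le2A_2\sum_g\omega_g\mu_g+o(r^3)\le2A_2\,\beta\sigma\sqrt{2A_1}+o(r^3).
\]
Subject to $A_1+A_2\le D$, the leading term is largest at $A_1=D/3$ and $A_2=2D/3$. Hence
\begin{equation}
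|b|\le2^{5/4}3^{-3/4}(\beta\sigma)^{1/2}D^{3/4}+o(r^{3/2}).
\label{eq:kiefer}
\end{equation}
The two states satisfy $D_0+D_1\le\lambda_\alpha/n=\{1+o(1)\}r^2$. H\"older's inequality gives
\[
\sum_df_d^{-1}D_d^{3/4}\le(f_0^{-4}+f_1^{-4})^{1/4}(D_0+D_1)^{3/4}.
\]
Thus $|\Delta(\widetilde P)|\le\{c_*+o(1)\}r^{3/2}$ throughout \eqref{eq:EL}.

\paragraph{Lower bound.}
Fix $\varepsilon\in(0,1)$ and set $D_d=(1-\varepsilon)r^2f_d^{-4}/(f_0^{-4}+f_1^{-4})$. In each state let $A_1=D/3$ and $A_2=2D/3$. With $S$ attaining $\beta$, choose
\[
a_g=\sigma\sqrt{2A_1}\,\frac{1_S(g)-\omega(S)}{\sqrt{\omega(S)\{1-\omega(S)\}}},\qquad
b=\pm\big(2A_2\,\beta\sigma\sqrt{2A_1}\big)^{1/2}.
\]
Put $e_g=G_g(\tau+b)-\tau-a_g=-a_g+O(r^{3/2})$ and $\theta=b/\sum_g\omega_g|e_g|=O(\sqrt r)$. Let $\phi_g$ interpolate linearly, in increasing order, the points
\[
(0,0),\quad(\tau+a_g,\ \tau),\quad(\tau+a_g+e_g,\ \tau+e_g-\theta|e_g|),\quad(1,1).
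\]
Since $\bar a=0$ and $\sum_g\omega_ge_g=b$, this distortion realizes $(a,b)$. Its slopes tend to one, and its cost is
\[
\sum_g\omega_g\big(a_g^2/\sigma^2+\theta^2|e_g|\big)+o(r^2)=2A_1+2A_2+o(r^2)=2D+o(r^2).
\]
The chosen $b$ attains the leading term of \eqref{eq:kiefer}. Opposite signs in the two states therefore give configurations with
\[
\Delta(P^\pm)=\pm\{(1-\varepsilon)^{3/4}c_*+o(1)\}r^{3/2},\qquad \Sigma\le\{2(1-\varepsilon)+o(1)\}L.
\]
Choose $p>1$ with $1/p>1-\varepsilon$. Lemma~\ref{lem:change} gives
\[
\Pr\nolimits_P\{\Delta(P^\pm)\notin I\}\le\exp\big[-(p-1)L\{1/p-(1-\varepsilon)-o(1)\}\big]\to0.
\]
As $\varepsilon$ is arbitrary, the lower bound follows. It applies to $\widehat I$ as well, which gives the limit. \qed

\subsection{Proof of Proposition~\ref{prop:uniform}}

\paragraph{Upper bound.}
Retain $\widetilde P$ if, for all $g,d$ and all intervals $B$,
\[
\|\widetilde F_{g,d}-\widehat F_{g,d}\|_\infty\le\frac C{\sqrt n},\qquad
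\Big|\sqrt{\widetilde F_{g,d}(B)}-\sqrt{\widehat F_{g,d}(B)}\Big|\le C\sqrt{\frac{\log n}n}.
\]
At each quantile, report the closed convex hull of the retained gaps.

For $n\ge2$ and large $C$, any true configuration is retained with probability at least $1-\alpha$. The first condition follows from Lemma~\ref{lem:local} with $W=\mathbb R$. For the second, write the observations as quantile transforms of uniforms. Apply Lemma~\ref{lem:local}, with $t$ a large multiple of $\log n$, to all intervals with endpoints in $\{0,1/n,\dots,1\}$. Every subinterval of $[0,1]$ lies in one of these that is longer by at most $2/n$.

Now let $P$ be as in the statement, and suppose $P$ and $\widetilde P$ are both retained. Then the two displayed bounds hold between $P$ and $\widetilde P$ with $2C$ in place of $C$. Uniformly on $\mathcal T$, the quantiles $\widetilde q_g$ and $\widetilde q$ are within $O(n^{-1/2})$ of $Q(\tau)$, and the atoms of $\widetilde F_g$ at these points are $O(n^{-1}\log n)$. The interval between $\widetilde q_g$ and $\widetilde q$ has $F$-probability $O(n^{-1/2})$, so its probabilities under $F$ and $\widetilde F_g$ differ by $O(w_n)$. Consequently
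\[
\sum_g\omega_g\{F(\widetilde q)-F(\widetilde q_g)\}
=\sum_g\omega_g\{\widetilde F_g(\widetilde q)-\widetilde F_g(\widetilde q_g)\}+O(w_n)=O(w_n).
\]
Taylor expansion of $F$ gives $\widetilde q-\sum_g\omega_g\widetilde q_g=O(w_n)$.

\paragraph{Lower bound.}
Only state $1$ is perturbed. Let $m$ be piecewise linear, zero at $0$ and $1$, and one on a neighborhood of $\mathcal T$. Put $a_g=\varepsilon\xi_g/\sqrt n$, with $\xi$ as in Step~2 above, so that $a_1>0$. Let $P^0$ have CDFs $F-a_gm(F)$. Its pooled CDF is still $F$, and its gap is $O(1/n)$ on $\mathcal T$. Its sample law is within $C\varepsilon$ of that of $P$ in total variation, since the chi-squared divergence is at most $e^{C\varepsilon^2}-1$.

Choose $N\ge c\sqrt n$ points $\tau_j\in\mathcal T$ more than $2a_1$ apart. Obtain $P^j$ from $P^0$ by applying to the first cohort's CDF the map
\[
u\mapsto u+\theta(a_1-|u-\tau_j+a_1|)_+,\qquad\theta=n^{-1/4}\sqrt{\log n}.
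\]
The cohort $\tau_j$-quantiles are unchanged, while the pooled CDF at $Q(\tau_j)$ rises by $\omega_1\theta a_1=\varepsilon w_n$. The pooled density is bounded there, so the gap of $P^j$ at $\tau_j$ is at least $c\varepsilon w_n$ for large $n$.

Let $Z_j$ be the sample likelihood ratio of $P^j$ to $P^0$. The density perturbations have mean zero and disjoint supports. Under $P^0$, therefore, $\E Z_jZ_l=1$ for $j\ne l$, and
\[
\E Z_j^2=(1+2\theta^2a_1)^{n_1}\le n^{C\varepsilon}.
\]
For small $\varepsilon$, the variance of $N^{-1}\sum_jZ_j$ tends to zero. The average of the sample laws of the $P^j$ is then within $C\varepsilon+o(1)$ of the sample law of $P$ in total variation.

Let $A$ be the event that the band contains the zero function and has maximal width below $c\varepsilon w_n$. Honesty gives $\Pr_{P^j}(A)\le\alpha$ for every $j\ge1$, so $\Pr_P(A)\le\alpha+C\varepsilon+o(1)$. The gap of $P$ is identically zero. Hence the $P$-probability that the maximal width is below $c\varepsilon w_n$ is at most $2\alpha+C\varepsilon+o(1)$, which is less than $1/2$ for small $\varepsilon$ and large $n$. \qed

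\subsection{Proof of Proposition~\ref{prop:pt}}

\paragraph{Construction and coverage.}
A candidate family of observed laws determines $2K+2$ cohort and pooled quantiles. These points and the open intervals they delimit partition $\mathbb R$ into at most $4K+5$ cells. Retain the candidate if, in every sample, the divergence between the empirical and candidate cell probabilities is at most $Cr^2$. Report the closed convex hull of the retained gaps. The partition belonging to the true laws is nonrandom. So \eqref{eq:agrawal} and a union bound over the at most $4K$ samples give honesty for large $C$, whatever the dependence between samples.

\paragraph{Length.}
For a retained candidate, the analogue of \eqref{eq:hell} holds for each observed law and each union of cells. Consider state $0$; state $1$ is the same with one law in place of three. Apply Lemma~\ref{lem:local} to each sample with $t=CL$, once with $W=\mathbb R$ and once with $W=[\min_gq_g-C_1r,\ \max_gq_g+C_1r]$. All these events hold together with probability at least $1-\alpha$.

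By linearity of \eqref{eq:pt}, the candidate and true counterfactual CDFs, and their left limits, differ by $O(r)$ at the candidate's quantiles. Regularity gives $\widetilde q_g=q_g+O(r)$ and $\widetilde q=q+O(r)$, so these points lie in the second window $W$ for large $C_1$. There are almost surely no ties within a sample in $W$, so the candidate's atoms at these points are $O(r^2)$. Hence
\[
\sum_g\omega_g\{\widetilde F_g(\widetilde q)-\widetilde F_g(\widetilde q_g)\}=O(r^2).
\]
The interval between $\widetilde q_g$ and $\widetilde q$ is a union of cells inside $W$, and $W$ has probability $O(H_0+r)$ under each law in \eqref{eq:pt}. The candidate and true probabilities of that interval thus differ by $O(r\sqrt{H_0+r})$ under each law. It follows that
\[
a_g:=F_g(\widetilde q_g)-\tau=O(r),\qquad
b:=\sum_g\omega_g\{F_g(\widetilde q)-F_g(\widetilde q_g)\}=O(r\sqrt{H_0+r}).
\]
The candidate's state gap is $k(a,b)$, and \eqref{eq:taylor} gives the length bound.

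\paragraph{Lower bound.}
In the proof of Proposition~\ref{prop:main}(iii), take $\nu\le\delta_0^2/3$. Each $\phi_g$ then differs from the identity only within $3\nu$ of $\tau$ or $z_g$. The signed measure $\phi_g\circ F_{g,0}-F_{g,0}$ is therefore supported in the regularity interval. Add it to $F_g^{\mathrm{pre}}$ and leave the comparison laws unchanged. The relative change in the baseline density is $\phi_g'(F_{g,0})-1$ times a density ratio bounded by $\delta_0^{-2}$. The result is a probability law, and \eqref{eq:pt} returns the counterfactual $\phi_g\circ F_{g,0}$. Treated laws are distorted directly. The quantities $\delta$ and $\Sigma$ in Lemma~\ref{lem:change} grow by at most constant factors, so Step~3 and the calculation in Corollary~\ref{cor:rate} apply. \qed

\end{document}
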